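# EVALUATION OF FORMAL POSTERIOR DISTRIBUTIONS UNDER FURTHER EXPERIMENTATION

Claude

*Autonomous unpublished manuscript*

An improper prior is *strongly admissible* when all its posterior means of bounded functions are almost admissible under quadratic loss. Eaton showed that recurrence of a certain symmetric Markov chain is sufficient for this. We determine exactly what recurrence means statistically, and which priors have it. For any model on Polish spaces and any σ-finite prior with σ-finite marginal, three properties are equivalent: Eaton's chain is locally recurrent; the prior is strongly admissible after every follow-up experiment, whose design may depend on the prior and on the data in hand; and the prior is the expected occupation measure of an iterated parametric bootstrap, possibly randomized and stopped. The largest risk improvement that a follow-up experiment can expose on a set equals the capacity of that set, up to a universal factor. The proof uses a maximum cut theorem for symmetric chains on general state spaces. Examples show that one more i.i.d. observation can destroy strong admissibility, and that the equivalence fails if only independent follow-up experiments are allowed.

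**1. Introduction.** A default prior is meant to be used for many questions, and to remain in use as data accumulate. Eaton [6] proposed a criterion that addresses the first of these demands. Let $P(dx|\theta)$ be a model, $\nu$ an improper prior and $Q(d\theta|x)$ the formal posterior. The prior is *strongly admissible* if, for each bounded $\phi$, the posterior mean of $\phi$ is almost admissible under quadratic loss. Eaton proved that this holds whenever the Markov chain with transition function

$$R(d\eta|\theta)=\int Q(d\eta|x)P(dx|\theta) \tag{1}$$

is locally recurrent.

Later work has concentrated on verifying this condition. Hobert and Robert [10] moved the chain to the sample space. Eaton, Hobert and Jones [8] treated bounded perturbations of the prior, Hobert, Tan and Liu [11] characterized irreducibility, and Shea and Jones [14] allowed classes of unbounded functions. Our starting point is the paper of Eaton, Hobert, Jones and Lai [9], who combined a dimension reduction with a moment criterion to obtain strongly admissible priors for a multivariate normal mean.

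These papers use recurrence as a sufficient condition. By contrast, in Brown's [4] theory for a normal mean, recurrence of a diffusion characterizes admissibility among generalized Bayes estimators of bounded risk. Two questions therefore arise. Is something wrong with a prior whose Eaton chain is transient? And can one describe the priors whose chains are recurrent, given that $R$ is rarely computable? We answer both with no regularity conditions beyond those needed to define $R$.

The first answer concerns accumulating data. After $X$ has been seen, suppose a further observation $Y$ is taken, by a design that may depend on $X$. Call $\nu$ *hereditarily strongly admissible* if it is strongly admissible for $(X,Y)$ whatever the design. We show that this is equivalent to recurrence. A single follow-up experiment, the *lineup*, decides the matter: a decoy $\eta$ is drawn from $Q(\cdot|X)$, and the unordered pair $\{\theta,\eta\}$ is revealed. If the chain is transient, then the resulting posterior mean of some function with at most four values is inadmissible.

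The second answer is a construction. Choose an estimator and a finite initial measure on the parameter space. Simulate data from the current parameter, replace the parameter by its estimate, and repeat. The estimator may be randomized and may stop the process. Whenever the expected occupation measure and its marginal are σ-finite, it is a prior with a recurrent Eaton chain. Every prior with a recurrent Eaton chain arises in this way.

EXAMPLE 1.1. Let $X\sim N_p(\theta,I_p)$ with $p\ge3$. Estimate $\theta$ by $X$ and start from $N_p(0,I_p)$. The occupation measure has density

$$\sum_{n\ge1}(2\pi n)^{-p/2}e^{-\|\theta\|^2/(2n)}\asymp(1+\|\theta\|)^{2-p}.$$

This is the heaviest tail allowed by Theorem 5.1 of [9], which concerns the priors $(a+\|\theta\|^2)^{-b}d\theta$. Section 6 recovers that theorem without computing a posterior. It also shows that the members of this family with heavier tails, including Lebesgue measure, fail the lineup test.

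Our results do not characterize strong admissibility in one fixed experiment. In particular, the statement about Lebesgue measure concerns the posterior given $(X,Y)$, whereas the question raised in Example 1.1 of [9] concerns $X$ alone. Follow-up experiments cannot be avoided in a general converse: Section 6 exhibits a transient prior that is strongly admissible at every sample size.

Several ideas used here have antecedents. Green functions were proposed as priors by Komaki [12] in an asymptotic setting, and Li and Komaki [13] use random walk potentials to dominate the Jeffreys predictive density in gamma models. Takanashi and McAlinn [15] connect recurrence with admissibility under Kullback–Leibler loss in location models. Our proof that occupation measures are recurrent adapts the argument of Benjamini, Gurel-Gurevich and Lyons [2] for traces of random walks on networks (see also [3]), together with a comparison of the type introduced in [1]. The converse starts from the familiar fact that a maximum cut of a finite graph contains at least half of every edge cut.

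Section 2 gives the definitions, states the main theorem and collects facts about capacity. Section 3 proves the cut theorem, which involves no statistics. Section 4 treats follow-up experiments, Section 5 treats bootstrap priors, and Section 6 contains applications and counterexamples.

**2. Background and the main theorem.** See [7] for a fuller account of the framework.

2.1. *Model, prior and posterior.* The spaces $\mathcal X$ and $\Theta$ are Polish, all sets and functions are Borel, and $P$ is a Markov kernel from $\Theta$ to $\mathcal X$. Kernels act on functions to their right and on measures to their left, so that (1) reads $R=PQ$.

A *prior* is a nonzero σ-finite measure $\nu$ whose marginal $M=\nu P$ is σ-finite. It has a posterior $Q$, unique $M$-a.e., with $\nu(d\theta)P(dx|\theta)=M(dx)Q(d\theta|x)$. The measure

$$\nu(d\theta)R(d\eta|\theta)=\int Q(d\theta|x)Q(d\eta|x)M(dx)$$

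is symmetric, and both its marginals equal $\nu$.

For bounded real $\phi$, write $\hat\phi=Q\phi$, and let $r(t,\theta)$ be the mean squared error of an estimator $t$ of $\phi(\theta)$. We say that $\hat\phi$ is *almost-$\nu$-admissible* (a-$\nu$-a) if $r(t,\cdot)\le r(\hat\phi,\cdot)$ everywhere implies equality $\nu$-a.e. The prior is *strongly admissible* if this holds for every bounded $\phi$.

A set $C$ is *$\nu$-proper* if $0<\nu(C)<\infty$. The chain $R$ is *locally-$\nu$-recurrent* (l-$\nu$-r) if, for each $\nu$-proper $C$, it returns to $C$ almost surely from $\nu$-almost every point of $C$. We then call the prior *recurrent*, and otherwise *transient*.

2.2. *Statement of the theorem.*

DEFINITION 2.1. A *follow-up experiment* is a Markov kernel $F(dy|x,\theta)$ into a Polish space. It is *independent* if it does not depend on $x$. The prior $\nu$ is *hereditarily strongly admissible* if it is strongly admissible for the model $P(dx|\theta)F(dy|x,\theta)$ for every $F$.

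The marginal of the extended model projects onto $M$, so it is σ-finite. A constant $Y$ gives back the original experiment.

DEFINITION 2.2. Order $\Theta$ by means of a Borel injection into $\mathbb R$. The *lineup* is the follow-up experiment that draws $\eta$ from $Q(\cdot|x)$ and reports $Y=(\min(\theta,\eta),\max(\theta,\eta))$.

DEFINITION 2.3. A prior $\nu$ is a *bootstrap prior* if there are a finite measure $\mu$ on $\Theta$ and a kernel $K$ from $\mathcal X$ to $\Theta$, with $K(\Theta|x)\le1$, such that

$$\nu=\sum_{n\ge0}\mu(PK)^n. \tag{2}$$

Here $K$ is a randomized estimator that stops the iteration with probability $1-K(\Theta|x)$.

THEOREM 2.1. *For any model $P$ and any prior $\nu$, the following are equivalent:*

(i) *the chain $R$ is l-$\nu$-r;*

(ii) *$\nu$ is hereditarily strongly admissible;*

(iii) *after the lineup, the posterior mean of every $\phi:\Theta\to\{0,\frac13,\frac23,1\}$ is a-$\nu$-a;*

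(iv) *$\nu$ is a bootstrap prior.*

The theorem holds whichever versions of the posteriors are used. Section 4 proves the equivalence of (i), (ii) and (iii), and Section 5 that of (i) and (iv).

2.3. *Capacity.* Let $T$ be a sub-Markov kernel on $\Theta$ with $\nu T\le\nu$. Let $(W_n)$ be the corresponding chain, killed with the missing probability. For a set $C$ with $\nu(C)<\infty$, let $\sigma_C$ and $\tau_C$ be the first times $n\ge0$ and $n\ge1$, respectively, at which $W_n\in C$. Put $u(\theta)=\Pr_\theta(\sigma_C<\infty)$ and

$$\operatorname{cap}_T(C)=\int_C\Pr\nolimits_\theta(\tau_C=\infty)\,\nu(d\theta)=\int_C(1-Tu)\,d\nu .$$

Note that $u=1$ on $C$ and $u=Tu$ off $C$. Condition (i) says that $\operatorname{cap}_R$ vanishes on all $\nu$-proper sets.

For a finite initial measure $\mu$, decomposition at the last visit gives

$$\Pr\nolimits_\mu(\text{there is a last visit to }C)=\sum_{n\ge0}\int_C\Pr\nolimits_\theta(\tau_C=\infty)\,(\mu T^n)(d\theta). \tag{3}$$

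If $\mu=\nu|_C$, each term is at most $\operatorname{cap}_T(C)$. So a set of capacity zero is visited infinitely often from $\nu$-almost all of its points.

Let $H(C)=\{h: I_C\le h\le1,\ \int h\,d\nu<\infty\}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\nu)$. We call $T$ *symmetric* if it is Markov and $S(d\theta,d\eta)=\nu(d\theta)T(d\eta|\theta)$ is a symmetric measure. In that case write $\nabla h(\theta,\eta)=h(\theta)-h(\eta)$ and

$$\Delta_T(h)=\tfrac12\int(\nabla h)^2\,dS .$$

This equals $\langle h,(I-T)h\rangle$ for $h\in L_2(\nu)$. The variational formula in the next lemma is Eaton's [6, 7]. We give the proof because we also need its nonsymmetric half.

LEMMA 2.1. *We have $\inf_{h\in H(C)}\langle h,(I-T)h\rangle\le\operatorname{cap}_T(C)$. If $T$ is symmetric, then equality holds, $\Delta_T(u)\le\operatorname{cap}_T(C)$, and*

$$\tfrac12\int\nabla u\,\nabla h\,dS=\operatorname{cap}_T(C)\qquad\text{for all }h\in H(C). \tag{4}$$

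PROOF. For $0<\lambda<1$, let $h_\lambda(\theta)=E_\theta\lambda^{\sigma_C}$. Since $h_\lambda\le\sum_n\lambda^nT^nI_C$, we have $h_\lambda\in H(C)$. Also $(I-\lambda T)h_\lambda$ vanishes off $C$, and $h_\lambda\uparrow u$ as $\lambda\uparrow1$. Hence

$$\langle h_\lambda,(I-T)h_\lambda\rangle\le\langle h_\lambda,(I-\lambda T)h_\lambda\rangle=\int_C(1-\lambda Th_\lambda)\,d\nu\ \downarrow\ \operatorname{cap}_T(C).$$

Now let $T$ be symmetric. Fatou's lemma gives the bound on $\Delta_T(u)$. If $h\in H(C)$, then $h-h_\lambda$ vanishes on $C$, and so is orthogonal to $(I-\lambda T)h_\lambda$. As $I-\lambda T$ is self-adjoint and positive,

$$\langle h,(I-\lambda T)h\rangle\ge\langle h_\lambda,(I-\lambda T)h_\lambda\rangle\ge\operatorname{cap}_T(C).$$

Letting $\lambda\uparrow1$ proves the equality. Finally, $u$ is bounded and $h$ is integrable, so by symmetry the left side of (4) is $\int h(u-Tu)\,d\nu=\operatorname{cap}_T(C)$. □

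LEMMA 2.2. *If $T$ is symmetric and $\operatorname{cap}_T$ is bounded on the $\nu$-proper sets, then it vanishes on them.*

PROOF. Fix $C$, and take $\nu$-proper sets $V_n\uparrow\Theta$ containing $C$. There are $B<\infty$ and $h_n\in H(V_n)$ with $\Delta_T(h_n)\le B$. Since $\nabla h_n=0$ on $V_n\times V_n$, (4) and the Cauchy–Schwarz inequality give

$$\operatorname{cap}_T(C)^2\le\frac B2\int_{(V_n\times V_n)^c}(\nabla u)^2\,dS .$$

The right side tends to zero because $\Delta_T(u)<\infty$. □

For Eaton's chain, the Dirichlet form of a bounded $h$ is a Bayes risk:

$$\Delta_R(h)=\int\operatorname{Var}(h|x)\,M(dx)=\min_f\iint(h(\theta)-f(x))^2P(dx|\theta)\,\nu(d\theta). \tag{5}$$

**3. A cut theorem for symmetric Markov chains.** In estimating $\phi$, there is no cost in confusing two parameter values at which $\phi$ agrees. We therefore need a bounded $\phi$ that changes appreciably across enough transitions to carry the chain to infinity. In this section $\nu$ is any σ-finite measure and $T$ is any symmetric kernel. Neither irreducibility nor densities are assumed.

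THEOREM 3.1. *Let $C$ be $\nu$-proper and let $0<\delta<1$. There is a measurable $\phi:\Theta\to\{0,\frac13,\frac23,1\}$ such that, with $D=\{(\theta,\eta):\phi(\theta)\ne\phi(\eta)\}$,*

$$\tfrac12\int_D(\nabla h)^2\,dS\ge\frac{1-\delta}4\operatorname{cap}_T(C)\qquad\text{for all }h\in H(C).$$

PROOF. Put $\kappa=\operatorname{cap}_T(C)$. We may assume $\kappa>0$. Fix $0<\varepsilon<\kappa/2$. Define a symmetric measure by $dw=|\nabla u|\,dS$, and for $A\subseteq\Theta$ let $\partial A=(A\times A^c)\cup(A^c\times A)$. Taking $h=I_V$ in (4) gives

$$w(\partial V)\ge2\kappa\qquad\text{if }C\subseteq V\text{ and }\nu(V)<\infty. \tag{6}$$

We first divide $w$ into finite pieces. If $\nu(V)<\infty$, then $w(V\times\cdot)$ is a finite measure. We can therefore choose sets $\varnothing=V_0\subseteq V_1\subseteq\cdots$ of finite $\nu$-measure, with union $\Theta$, such that

$$w(V_n\times V_{n+1}^c)\le\varepsilon2^{-n},\qquad n\ge1.$$

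For $n\ge1$, put

$$L_n=V_n\setminus V_{n-1},\qquad B_n=L_n\cup L_{n+1},\qquad E_n=(B_n\times B_n)\setminus(L_{n+1}\times L_{n+1}).$$

The $E_n$ are disjoint. A pair lies outside their union only if the indices of its two layers differ by at least two, and such pairs have $w$-measure at most $2\varepsilon$. Let $w_n$ be the restriction of $w$ to $E_n$, which is a finite measure.

Next we cut each piece. Since $w_n(\partial A)$ depends only on $A\cap B_n$, there is $A_n\subseteq B_n$ with

$$w_n(\partial A_n)\ge\sup_Aw_n(\partial A)-\varepsilon2^{-n}.$$

For every $V$ we have $\partial(A_n\triangle V)=\partial A_n\,\triangle\,\partial V$. Comparing $A_n\triangle V$ with $A_n$ yields

$$w_n(\partial A_n)+w_n(\partial V)-2w_n(\partial A_n\cap\partial V)\le w_n(\partial A_n)+\varepsilon2^{-n},$$

that is,

$$2w_n(\partial A_n\cap\partial V)\ge w_n(\partial V)-\varepsilon2^{-n}. \tag{7}$$

Let $A'$ be the union of the $A_n$ with $n$ odd, and $A''$ the union of those with $n$ even. Define

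$$\phi=\tfrac13(I_{A'}+2I_{A''}).$$

The sets $B_n$ with indices of one parity are disjoint. Thus $A_n=A'\cap B_n$ for odd $n$, and $A_n=A''\cap B_n$ for even $n$. Since $\phi$ determines both indicators, $E_n\cap\partial A_n\subseteq D$. Summing (7) over $n$, we obtain, for $V$ as in (6),

$$w(D\cap\partial V)\ge\tfrac12\big(w(\partial V)-3\varepsilon\big)\ge\kappa-2\varepsilon. \tag{8}$$

Now let $h\in H(C)$. For $0<s<1$, (8) applies to $V=\{h>s\}$, and $|\nabla h|=\int_0^1I_{\partial\{h>s\}}\,ds$. Since $\Delta_T(u)\le\kappa$,

$$\kappa-2\varepsilon\le\int_D|\nabla h|\,|\nabla u|\,dS\le(2\kappa)^{1/2}\Big(\int_D(\nabla h)^2dS\Big)^{1/2}.$$

Hence $\frac12\int_D(\nabla h)^2dS\ge(\kappa-2\varepsilon)^2/(4\kappa)$, which gives the result for small $\varepsilon$. □

REMARK 3.1. The cuts are chosen to be nearly maximal for the current $w$, rather than for the conductance $S$. This choice is what turns a statement about cuts into a bound on the Dirichlet form. The use of two interleaved families avoids a limit of cuts, which need not be measurable.

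**4. Follow-up experiments.** Given a follow-up experiment, write $z=(x,y)$, and let $P'$, $Q'$ and $M'$ be the extended model, posterior and marginal. For $\phi:\Theta\to[0,1]$, let $\hat\phi=Q'\phi$. For an estimator $t(z)$, put

$$d(\theta)=r(\hat\phi,\theta)-r(t,\theta).$$

Let $\Gamma(C)$ be the supremum of $\int_Cd(\theta)\,\nu(d\theta)$ over all follow-up experiments, all such $\phi$, and all $t$ for which $d\ge0$ everywhere on $\Theta$.

THEOREM 4.1. *For every $\nu$-proper set $C$,*

$$\frac1{144}\operatorname{cap}_R(C)\le\Gamma(C)\le\operatorname{cap}_R(C).$$

*The lower bound remains true when the supremum is restricted to the lineup, with any given version of its posterior, and to functions with values in $\{0,\frac13,\frac23,1\}$.*

PROOF. The upper bound follows Eaton's use of Blyth's method. Let $d\ge0$, and let $g\ge0$ be bounded and $\nu$-integrable. Both risks are at most one, so the order of integration in $\int g(\theta)d(\theta)\,\nu(d\theta)$ may be changed. Writing $t=\hat\phi+v$, the inner integral is $2v\operatorname{Cov}(\phi,g|z)-v^2Q'g(z)$. Maximizing over $v$ gives, with $0/0=0$,

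$$\int g(\theta)d(\theta)\,\nu(d\theta)\le\int\frac{\operatorname{Cov}(\phi,g|z)^2}{Q'g(z)}\,M'(dz). \tag{9}$$

Take $g=h^2$ with $h\in H(C)$. The ratio $\operatorname{Cov}(\phi,g|z)/Q'g$ is the difference between the means of $\phi$ under $gQ'/Q'g$ and under $Q'$. Its absolute value is at most the total variation distance between these laws. That distance is at most $(1-\rho^2)^{1/2}$, where $\rho=Q'h/(Q'h^2)^{1/2}$ is their Hellinger affinity. The integrand on the right of (9) is thus at most $\operatorname{Var}(h|z)$. Every function of $x$ is a function of $z$, so (5) gives

$$\int_Cd(\theta)\,\nu(d\theta)\le\int\operatorname{Var}(h|z)\,M'(dz)\le\Delta_R(h).$$

The upper bound follows from Lemma 2.1.

For the lower bound, use the lineup. The joint measure of $(x,\theta,\eta)$ is $M(dx)Q(d\theta|x)Q(d\eta|x)$, which is unchanged when $\theta$ and $\eta$ are exchanged. One version of the posterior therefore puts mass $\frac12$ on each entry of $y=(y_1,y_2)$. For this version, $\hat\phi=\frac12(\phi(y_1)+\phi(y_2))$. Given $\theta$, the decoy has law $R(\cdot|\theta)$.

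Take $\phi$ from Theorem 3.1, applied to $R$. Define a symmetric kernel

$$T(d\eta|\theta)=(\phi(\theta)-\phi(\eta))^2R(d\eta|\theta)+m(\theta)\delta_\theta(d\eta),$$

where $m(\theta)\ge0$ makes the total mass one. Since $(\nabla\phi)^2\ge\frac19$ on $D$, Lemma 2.1 gives

$$\operatorname{cap}_T(C)\ge\frac{1-\delta}{36}\operatorname{cap}_R(C). \tag{10}$$

Let $u$ now be the hitting probability of $C$ for $T$, and set

$$t(z)=\frac{u(y_1)\phi(y_1)+u(y_2)\phi(y_2)}{u(y_1)+u(y_2)},$$

with $t=\hat\phi$ when the denominator is zero. If $u(\theta)>0$, the inequality $(u(\theta)+u(\eta))^2\ge4u(\theta)u(\eta)$ gives

$$\begin{aligned}d(\theta)&=\int(\phi(\theta)-\phi(\eta))^2\Big[\frac14-\frac{u(\eta)^2}{(u(\theta)+u(\eta))^2}\Big]R(d\eta|\theta)\\&\ge\frac14\int\Big(1-\frac{u(\eta)}{u(\theta)}\Big)T(d\eta|\theta)=\frac{u(\theta)-Tu(\theta)}{4u(\theta)}\ \ge\ 0.\end{aligned} \tag{11}$$

If $u(\theta)=0$, then $Tu(\theta)=0$. Almost surely, then, either $\phi(\eta)=\phi(\theta)$ or $u(\eta)=0$. In both cases $t=\hat\phi$, so $d(\theta)=0$. Thus $d\ge0$ everywhere. Since $u=1$ on $C$, (10) and (11) yield

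$$\int_Cd(\theta)\,\nu(d\theta)\ge\tfrac14\operatorname{cap}_T(C)\ge\frac{1-\delta}{144}\operatorname{cap}_R(C).$$

Finally, let $\tilde\phi$ come from another version of the posterior. It equals $\hat\phi$ off an $M'$-null set $Z_0$. Define recursively

$$N_k=\{\theta:P'(Z_k|\theta)>0\},\qquad Z_{k+1}=Z_k\cup\{z:y_1\in N_k\text{ or }y_2\in N_k\}.$$

Both $\theta$ and $\eta$ have marginal $\nu$, so by induction all these sets are null. Let $N=\bigcup N_k$ and $Z=\bigcup Z_k$. Then $P'(Z|\theta)=0$ for $\theta\notin N$. For $\theta\in N$ we have $P'(Z|\theta)=1$, because $\theta$ is an entry of $Y$. Redefine $t$ to equal $\tilde\phi$ on $Z$. Its improvement over $\tilde\phi$ is zero on $N$ and is $d(\theta)$ elsewhere. Letting $\delta\downarrow0$ completes the proof. □

If (i) holds, then $\Gamma(C)=0$ for every $\nu$-proper $C$. Since $\nu$ is σ-finite and any bounded $\phi$ can be rescaled into $[0,1]$, (ii) follows. Clearly (ii) implies (iii), and the lower bound shows that (iii) implies (i).

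REMARK 4.1. Suppose the lineup is carried out only with probability $\varepsilon$, and otherwise nothing is reported. Using $t$ when it is available multiplies the improvement by $\varepsilon$. A transient prior thus fails to be strongly admissible in experiments arbitrarily close to the original one.

**5. Bootstrap priors.** We now prove that (i) and (iv) are equivalent.

THEOREM 5.1. *Every bootstrap prior is recurrent.*

PROOF. Put $T=PK$. By (2), $\nu=\mu+\nu T$, so $\nu T\le\nu$. Let $V$ be $\nu$-proper and $h\in H(V)$. Use $f=Kh$ in (5). Since $(Kh)^2\le K(h^2)$,

$$\Delta_R(h)\le\langle h,h\rangle-2\langle h,Th\rangle+\int T(h^2)\,d\nu\le2\langle h,(I-T)h\rangle .$$

Lemma 2.1 gives $\operatorname{cap}_R(V)\le2\operatorname{cap}_T(V)$. By (2) and (3), for the chain driven by $T$,

$$\operatorname{cap}_T(V)=\Pr\nolimits_\mu(\text{there is a last visit to }V)\le\mu(\Theta).$$

So $\operatorname{cap}_R$ is bounded by $2\mu(\Theta)$, and Lemma 2.2 applies. □

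THEOREM 5.2. *Every recurrent prior is a bootstrap prior.*

PROOF. For the moment let $\nu$ be any prior, with Eaton chain $(W_n)$, and let $k:\Theta\to[0,1]$ be $\nu$-integrable. Put $\mu=k\nu$ and $K(d\eta|x)=(1-k(\eta))Q(d\eta|x)$. By symmetry, $(f\nu)R=(Rf)\nu$ for $f\ge0$. Hence $\mu(PK)^n$ has $\nu$-density

$$[(1-k)R]^nk(\theta)=E_\theta\Big[k(W_n)\prod_{j<n}(1-k(W_j))\Big].$$

The sum over $n$ telescopes, and

$$\sum_{n\ge0}\mu(PK)^n(d\theta)=\Big[1-E_\theta\prod_{j\ge0}(1-k(W_j))\Big]\nu(d\theta). \tag{12}$$

Now let $\nu$ be recurrent and choose $k$ strictly positive. Each set $\{k>1/m\}$ has finite measure and capacity zero. By the observation after (3), it is visited infinitely often from almost all of its points. These sets cover $\Theta$, so the product in (12) vanishes almost surely for $\nu$-a.e. $\theta$. The right side of (12) is therefore $\nu$. □

This completes the proof of Theorem 2.1. The kernel in Theorem 5.2 is built from the posterior, so that theorem shows that the construction misses no recurrent prior. In applications one uses Theorem 5.1 with a convenient $K$, together with the following corollary.

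COROLLARY 5.1. *Each of the following is hereditarily strongly admissible:*

(a) *a nonzero measure $\nu'\le c\nu$, where $\nu$ is a recurrent prior and $c<\infty$;*

(b) *a σ-finite hierarchical prior $s\pi$, where $\pi$ is a Markov kernel from a Polish space to $\Theta$ and $s$ is a recurrent prior for the model $\pi P$;*

(c) *the prior $\Pr_\theta(\sigma_C<\infty)\,\nu(d\theta)$, where $\nu$ is any prior, $C$ is $\nu$-proper and the probability refers to the Eaton chain of $\nu$.*

PROOF. (a) By (5), the Dirichlet form for $\nu'$ is at most $c$ times that for $\nu$. Every set of finite $\nu$-measure therefore has capacity zero for the chain of $\nu'$. Any set is a countable union of such sets, so $\nu'$ is recurrent.

(b) Write $s=\sum_n\mu(\pi PK)^n$. Then $s\pi=\sum_n(\mu\pi)(PK\pi)^n$, and its marginal $s\pi P$ is σ-finite.

(c) Take $k=I_C$ in (12). □

Part (a) is a version of the perturbation theorem of [8]. Part (b) contains the reduction theorem of [9] (Theorem 3.4 there), in which $\pi$ is a disintegration along a function of $\theta$. Part (c) turns any default prior into a hereditarily strongly admissible one without changing it on a prescribed set of finite measure.

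**6. Applications and counterexamples.** Below, $c$ denotes a positive constant that may change from line to line.

6.1. *Location and Poisson models.*

PROPOSITION 6.1. *Let $P(dx|\theta)=f(x-\theta)\,dx$ on $\mathbb R^p$.*

(a) *If $p\ge3$, the prior with density $\sum_{n\ge1}f^{*n}$ is hereditarily strongly admissible, and Lebesgue measure is not.*

(b) *Let $f$ be isotropic stable of index $\alpha\in(0,2]$, with $\alpha<p$. Every nonzero measure that is finite on the unit ball and has density at most $c\|\theta\|^{\alpha-p}$ outside it is hereditarily strongly admissible.*

(c) *Let $f$ be standard normal and $p\ge3$. Let $a,b\ge0$, with $b<p/2$ if $a=0$. Then $(a+\|\theta\|^2)^{-b}d\theta$ is hereditarily strongly admissible if and only if $b\ge p/2-1$.*

PROOF. (a) A random walk with a step density is transient when $p\ge3$ [5]. So $\sum f^{*n}$ is locally integrable, and it dominates its own marginal. It has the form (2) with $\mu=f\,d\theta$ and $K(\cdot|x)=\delta_x$. The Eaton chain of Lebesgue measure is also a random walk with a step density. It visits a ball only finitely often, so it is not l-$\nu$-r.

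(b) Here $f^{*n}(\theta)=n^{-p/\alpha}f(n^{-1/\alpha}\theta)$, with $f$ bounded, continuous and positive. The series $\sum f^{*n}$ is bounded, and the terms with $n\ge\|\theta\|^\alpha$ contribute at least $c(1+\|\theta\|)^{\alpha-p}$. Add to $\mu=f\,d\theta$ the restriction of the given measure to the unit ball. The resulting measure (2) is locally finite and dominates its marginal, so Corollary 5.1(a) applies.

(c) Sufficiency follows from (b). Suppose $b<p/2-1$. Let $C$ be the ball of radius 2, let $h\in H(C)$, and let $r_h$ be the risk of $Qh$ as an estimator of $h$. For $\|\theta\|\ge1$, put $\theta'=\theta+\theta/\|\theta\|$. The sampling densities at $\theta$ and $\theta'$ are bounded below on the unit ball about $\theta$, uniformly in $\theta$. Hence $(h(\theta)-h(\theta'))^2\le c[r_h(\theta)+r_h(\theta')]$. The map $\theta\mapsto\theta'$ is injective with Jacobian at least one, so (5) gives

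$$\Delta_R(h)\ge c\int_{\|\theta\|\ge1}(h(\theta)-h(\theta'))^2\|\theta\|^{-2b}\,d\theta .$$

For almost every $s\in[1,2)$ and unit vector $\xi$, the sequence $h_k=h((s+k)\xi)$ starts at one and, by integrability of $h$, tends to zero. By Cauchy–Schwarz,

$$\sum_{k\ge0}(h_k-h_{k+1})^2(k+1)^{p-1-2b}\ge\Big(\sum_{k\ge1}k^{2b+1-p}\Big)^{-1}>0 .$$

Integrating over $s$ and $\xi$ shows that $\operatorname{cap}_R(C)>0$. □

EXAMPLE 6.1. Let $X_1,\dots,X_p$ be independent Poisson variables with means $\theta_i$. Fix $\alpha_i>0$ with $A=\sum\alpha_i>1$. Let $K$ draw independent gamma variables with shapes $x_i+\alpha_i$ and scale one. By Laplace transforms, $PK$ carries the product of gamma laws with shapes $\alpha_i$ and scale $n$ to the same product with scale $n+1$. Starting at scale one, (2) has density proportional to

$$\prod_i\theta_i^{\alpha_i-1}\sum_{n\ge1}n^{-A}e^{-\sum_i\theta_i/n}\ \asymp\ \Big(1+\sum_i\theta_i\Big)^{1-A}\prod_i\theta_i^{\alpha_i-1}.$$

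The marginal is finite at each $x$. The prior with the density on the right is therefore hereditarily strongly admissible.

6.2. *One more observation can destroy strong admissibility.* Ordinary replication can act as a lineup. Let $X_i=\theta+Z_i$, $i=1,\dots,n$, where $\theta\in\mathbb Z$ and the $Z_i$ are i.i.d. with

$$\Pr(Z=0)=\tfrac12,\qquad\Pr(Z=10^j)=\Pr(Z=-10^j)=c_010^{-3j/4},\quad j\ge0,$$

for a normalizing constant $c_0$.

PROPOSITION 6.2. *In this model, counting measure is strongly admissible if and only if $n\ne2$.*

PROOF. *The case $n=1$.* The posterior is the law of $x-Z$. Apply (9) with $g(\theta)=(1+|\theta|/L)^{-5/4}$, $L\ge1$. We have $Qg(x)\ge g(x)/2$ and $|\operatorname{Cov}(\phi,g|x)|\le E|g(x-Z)-g(x)|$. By Minkowski's inequality, the right side of (9) is at most $2(EN(Z))^2$, where

$$N(z)^2=\sum_x\frac{(g(x-z)-g(x))^2}{g(x)}.$$

The ratio $g(x-z)/g(x)$ and its reciprocal are at most $(1+|z|/L)^{5/4}$, and $\sum g\le cL$. Hence $N(z)^2\le cL(|z|/L)^2$ for $|z|\le L$, and $N(z)^2\le cL(|z|/L)^{5/4}$ for $|z|>L$. Summing two geometric series gives $EN(Z)\le cL^{-1/4}$. Since $g\uparrow1$ as $L\to\infty$, (9) forces $d\equiv0$.

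*The case $n=2$.* A relation $\sum k_j10^j=0$ with integers $|k_j|\le4$ forces every $k_j$ to be zero. So a nonzero value of $X_1-X_2=Z_1+(-Z_2)$ determines $Z_1$ and $-Z_2$ up to order. The error vectors $(Z_1,Z_2)$ and $(-Z_2,-Z_1)$ are equally likely. On $\{X_1\ne X_2\}$, the posterior is therefore uniform on $\{\theta,\theta+Z_1+Z_2\}$.

Let $R_0$ be the symmetric random walk with step $(Z_1+Z_2)I(Z_1\ne Z_2)$. Away from zero, its step law dominates the law of $Z$. For $0<|\xi|\le\pi$, choose $j$ with $\pi/10<10^j|\xi|\le\pi$. This term alone shows that the characteristic function $\psi$ of the step satisfies $1-\psi(\xi)\ge c|\xi|^{3/4}$. Thus $R_0$ is transient [5]. Carry out the construction (10)–(11) with $R_0$ in place of $R$, and keep $t=\hat\phi$ on $\{X_1=X_2\}$. This dominates the posterior mean of a bounded function.

*The case $n\ge3$.* Let $h$ equal one on $[-L,L]$, vanish off $(-2L,2L)$ and be linear in between. Then $\sum_\theta(h(\theta)-h(\theta+z))^2\le c\min(z^2/L,L)$. The median $Z^*$ of three errors satisfies $\Pr(|Z^*|>s)\le3\Pr(|Z|>s)^2\le cs^{-3/2}$. In (5), let $f$ be $h$ evaluated at the median of $X_1,X_2,X_3$. This gives $\Delta_R(h)\le cL^{-1/2}$, so the prior is recurrent. □

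6.3. *Independent follow-up experiments are not enough.* The dependence of $F$ on $x$ in Definition 2.1 cannot be dropped.

PROPOSITION 6.3. *There are a countable model and a transient prior that is strongly admissible after every independent follow-up experiment, and in particular at every sample size.*

PROOF. Let $\Theta=\{1,2,\dots\}$ and $\mathcal X=\{(k,j):k\ge1,\ 1\le j\le k^2\}$. Define $\nu$ and $P$ by

$$\nu(k)P((k,j)|k)=1,\qquad\nu(k+1)P((k,j)|k+1)=2^j,$$

with all other joint masses zero. The Eaton chain is a birth and death chain with

$$\nu(k)R(k+1|k)=\sum_{j=1}^{k^2}\frac{2^j}{1+2^j}\ge\frac{k^2}2 .$$

The reciprocals of these conductances are summable, so the chain is transient.

Let an independent follow-up experiment have densities $q_k(y)$ with respect to a common σ-finite measure. At the outcome $((k,j),y)$, the values $k$ and $k+1$ have joint densities $a=q_k(y)$ and $b=2^jq_{k+1}(y)$. This outcome contributes nothing to the right side of (9) if $ab=0$. Otherwise its contribution is at most

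$$\frac{a^2b^2(g(k)-g(k+1))^2}{(a+b)^2(ag(k)+bg(k+1))}. \tag{13}$$

Take $g(k)=\rho^kI(k\le N)$ with $0<\rho<1$. For $k<N$, put $v_j=b/a$. Then (13) is at most

$$a(1-\rho)^2\rho^{k-1}\min(v_j^2,v_j^{-1}).$$

Since $v_{j+1}=2v_j$, these minima sum to less than 4. For $k=N$, (13) is at most $a\rho^N$, and for $k>N$ there is no contribution. Summing over $(k,j)$ and integrating over $y$, we find that whenever $d\ge0$,

$$\sum_{k\le N}\rho^kd(k)\nu(k)\le4(1-\rho)+N^2\rho^N .$$

Letting $N\to\infty$ and then $\rho\uparrow1$ gives $d\equiv0$. □
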